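# A sharp threshold for simultaneous estimation of marginal distribution and density functions on a hypercube under strong mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Babu and Chaubey [2006. Statist. Probab. Lett. 76, 959–969] proved that the Bernstein estimator of a distribution function is consistent under summable α-mixing. We determine for how many margins of a stationary random vector this can hold at once. Consider $N$ margins of fixed dimension with uniformly Lipschitz densities, and suppose that the mixing coefficients are $O(k^{-a})$, $a>0$. The largest error of the Bernstein estimators tends to zero in mean if $\log N\le(1-\delta)a(\log n)^2/\log 4$ and the degree tends to infinity. If $\log N\ge(1+\delta)a(\log n)^2/\log 4$, no estimator is uniformly consistent over this class. The threshold is found for every mixing rate satisfying a regularity condition, and it is the same for densities. For $a>1$, $N\ge n$ and $\log N=o(n)$, the rate $(n^{-1}\log N)^{1/2}$ of independent sampling is attainable for the distribution functions if and only if $N$ grows at most polynomially.

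*MSC:* primary 62G05, 62G20; secondary 60G10, 62C20

*Keywords:* Bernstein polynomials; High dimension; Maximal correlation; Minimax lower bound; Strong mixing

## 1. Introduction

Let $\mathbf X_i=(X_{i1},\dots,X_{iN})$, $i\in\mathbb Z$, be a strictly stationary sequence in which the component $X_{ij}$ takes values in $[0,1]^d$ and has distribution function $F_j$ and density $f_j$. We call the $F_j$ margins. Their dimension $d\ge1$ is fixed, while their number $N$ may grow with the sample size $n$. The components may overlap, as they do when they are pairs of coordinates of one long vector.

Write $F_{n,j}$ for the empirical distribution of $X_{1j},\dots,X_{nj}$, and put $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$. The Bernstein estimators of degree $m$ are

$$\tilde F_{n,m,j}(\mathbf x)=\sum_{\mathbf k\in\{0,\dots,m\}^d}F_{n,j}(\mathbf k/m)\prod_{l=1}^d b_{k_l}(m,x_l),\tag{1.1}$$

$$\tilde f_{n,m,j}(\mathbf x)=m^d\sum_{\mathbf k\in\{0,\dots,m-1\}^d}F_{n,j}(A_{\mathbf k})\prod_{l=1}^d b_{k_l}(m-1,x_l),\tag{1.2}$$

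where $F_{n,j}(A_{\mathbf k})$ is the empirical mass of the cell $A_{\mathbf k}=\prod_l(k_l/m,(k_l+1)/m]$.

For independent observations these estimators were studied by Tenbusch (1994) and Babu et al. (2002). Babu and Chaubey (2006) treated α-mixing vectors. They proved uniform consistency of (1.1) when $\sum\alpha(k)<\infty$, and of (1.2) under geometric mixing. Their hypothesis $\sum\alpha(k)<\infty$ does not involve the length of the vector. This suggests asking how far the conclusion extends as that length grows. For independent observations, $N$ margins can be estimated together whenever $\log N=o(n)$.

Under α-mixing the usual method is to add up $N$ tail probabilities. This works well for exponential and stretched exponential rates; see Merlevède et al. (2011) for the inequalities and Hill (2025) for laws of large numbers in high dimension. When $\alpha(k)=O(k^{-a})$ with $a>1$, the Fuk–Nagaev inequality of Rio (2017) gives consistency in this way for $N=o(n^a)$. It gives the rate of independent sampling for $N$ up to about $n^{(a-1)/2}$. All polynomial $N$ are reached under the stronger assumption of polynomial ρ-mixing, through the moment inequalities of Shao (1995). Dehling (1983) showed that coupling under α-mixing breaks down in infinite dimensions. We know of no earlier determination of the largest admissible $N$.

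We show that, for mixing rates satisfying (2.1) below, the critical number of margins is

$$N^*=\prod_{1\le 2^k\le n}\frac1{\alpha(2^k)},$$

up to a factor $1+o(1)$ in $\log N^*$. For the rate $k^{-a}$ this is $n^{(a/2+o(1))\log_2 n}$. Below it the Bernstein estimators are consistent, and above it no estimator is uniformly consistent. For polynomial rates with $a>1$ we also bound the minimax risk from both sides. In particular, the rate of independent sampling holds for every polynomial $N$, however close $a$ is to 1.

The proofs use several known devices. Doubling the block length goes back to Ibragimov (1975), and replacing a maximum by an $\ell_p$ norm is familiar from Nemirovski's inequality (see Dümbgen et al., 2010). We connect the two through the Mazur map and the Hilbert space covariance inequality of Dehling and Philipp (1982). The example behind the lower bounds is an infinite-server queue, whose service times have lognormal-type tails in the polynomial case. We bound its maximal correlation by the Poisson covariance identity of Last and Penrose (2011) and Hilbert's inequality.

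**Definition.** Let $\mathscr M^i=\sigma(\mathbf X_t:t\le i)$ and $\mathscr M_i=\sigma(\mathbf X_t:t\ge i)$. Then $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathscr M^0$ and $B\in\mathscr M_k$. The coefficient $\rho(k)$ is the supremum of the correlations between square integrable variables measurable with respect to these two σ-fields. One has $\alpha(k)\le\rho(k)$.

## 2. Asymptotic properties of $\tilde F_{n,m}$ for many margins

By a *mixing rate* we mean a non-increasing sequence $\bar\alpha(k)\in(0,1/4]$ that tends to zero. It is *regular* if, for some $K\ge1$,

$$\bar\alpha(k^2)\ge\bar\alpha(k)^K\quad\text{for all }k\ge1.\tag{2.1}$$

Logarithmic and polynomial rates are regular; geometric rates are not. We put

$$r=\lfloor\log_2n\rfloor,\qquad\omega_k=-\log\bar\alpha(2^k),\qquad\Psi_n=\sum_{k=0}^r\omega_k.$$

Always $\Psi_n/r\to\infty$. Condition (2.1) gives $\omega_{2k}\le K\omega_k$, and hence

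$$\omega_r\le2K\Psi_n/r,\qquad\log\Psi_n=O(\log r).\tag{2.2}$$

Let $\mathscr P$ be the class of stationary laws with $N$ components for which $\alpha(k)\le\bar\alpha(k)$ for all $k$ and every $f_j$ has Lipschitz constant at most 1. With $\|\cdot\|$ the supremum norm on $[0,1]^d$, define

$$\tilde R_{n,m}=\sup_{\mathscr P}E\max_{j\le N}\|\tilde F_{n,m,j}-F_j\|,\qquad R_n=\inf_{\hat F}\sup_{\mathscr P}E\max_{j\le N}\|\hat F_j-F_j\|,$$

where the infimum is over all estimators based on $\mathbf X_1,\dots,\mathbf X_n$. The letters $c,C$ denote positive constants that do not depend on $n$, $m$, $N$ or the law.

**Theorem 2.1.** *Let $\bar\alpha$ be regular and $0<\delta<1$.*

*(a) If $\log N\le(1-\delta)\Psi_n$, then $\tilde R_{n,m}\to0$ as $m,n\to\infty$.*

*(b) If $n$ is sufficiently large and $\log N\ge(1+\delta)\Psi_n$, then $R_n\ge1/64$.*

Part (a) rests on the first three lemmas below, and part (b) on the next two.

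For $p\ge1$ and $u\in\mathbb R^N$, let $|u|_p$ be the $\ell_p$ norm. Put $\varphi_j(u)=(|u_j|/|u|_p)^{p/2}$, with $\varphi(0)=0$. Thus $\varphi(u)$ is a Euclidean unit vector for $u\ne0$. For $\lambda\ge0$ let

$$\Gamma_\lambda(u,v)=\sum_j\varphi_j(u)\varphi_j(v)\,I_{(|u_j|>\lambda,\ |v_j|>\lambda)}.$$

This is small when $u$ and $v$ have their large entries in different places.

**Lemma 2.1.** *Let $q\ge2$, $q'=q/(q-1)$, $0<z\le1$, $s=|u|_p$ and $t=|v|_p$. If $\Gamma_0(u,v)\le z^{p/2}$, then*

$$|u+v|_p^q\le3^{q/p}(1+z^{q'})^{q-1}(s^q+t^q).\tag{2.3}$$

*For all $u$ and $v$,*

$$|u+v|_p^q\le3^{q/p}(1+z)^q(s^q+t^q)+2^qz^{-(p+q)/2}(st)^{q/2}\Gamma_0(u,v).\tag{2.4}$$

**Proof.** We may assume $st>0$. Put $x_j=|u_j|/s$ and $y_j=|v_j|/t$. By Hölder's inequality,
$$|u_j+v_j|\le(s^q+t^q)^{1/q}(x_j^{q'}+y_j^{q'})^{1/q'}.$$
For $x\ge y\ge0$ we have

$$(x^{q'}+y^{q'})^{1/q'}\le(1+z^{q'})^{1/q'}\max\{x,(xy/z)^{1/2}\}.$$

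This is clear if $y\le zx$. Otherwise it holds because $\theta^{q'/2}+\theta^{-q'/2}$ decreases in $\theta=y/x\in[z,1]$. Now (2.3) follows from

$$\sum_j\max\{x_j,y_j,(x_jy_j/z)^{1/2}\}^p\le2+z^{-p/2}\Gamma_0(u,v)\le3.$$

The first term of (2.4) suffices if $\Gamma_0(u,v)\le z^{p/2}$, by (2.3). It also suffices if $\min(s,t)\le z\max(s,t)$, by the triangle inequality. In the remaining case $s+t\le2(st/z)^{1/2}$ and $z^{-p/2}\Gamma_0(u,v)>1$, so the second term suffices. □

**Lemma 2.2.** *Let $U,U'$ be identically distributed vectors in $\mathbb R^N$, measurable with respect to $\mathscr M^i$ and $\mathscr M_{i+g}$ respectively. Let $\kappa=\max_jP(|U_j|>\lambda)$, and let $H$ be a measurable function with $0\le H(U)\le H_0$. Then*

$$E[H(U)H(U')\Gamma_\lambda(U,U')]\le\kappa\,E[H(U)^2]+10H_0^2\alpha(g).$$

**Proof.** Let $\Phi_j(u)=H(u)\varphi_j(u)I_{(|u_j|>\lambda)}$. The left side equals $E\langle\Phi(U),\Phi(U')\rangle$. Dehling and Philipp (1982, Lemma 2.2) proved that

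$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le10H_0^2\alpha(g)$$

for Hilbert space valued $\xi,\xi'$ of norm at most $H_0$ that are measurable with respect to these σ-fields. Finally, by the Cauchy–Schwarz inequality,
$$|E\Phi(U)|_2^2\le\kappa\sum_jE[H(U)^2\varphi_j(U)^2]\le\kappa E[H(U)^2].\qquad\square$$

In Lemmas 2.3 and 2.6, $\{Y_i\}$ is a centred stationary sequence in $[-1,1]^N$ with $\alpha(k)\le\bar\alpha(k)$, and $S_\ell=Y_1+\dots+Y_\ell$.

**Lemma 2.3.** *If $\bar\alpha$ is regular and $\log N\le(1-\delta)\Psi_n$, then $E|S_n/n|_\infty\to0$, uniformly over all such sequences.*

**Proof.** Fix $A>0$ and $0<\varepsilon<\delta/2$, and put

$$p=\Psi_n/A,\qquad B=e^A,\qquad\lambda=\varepsilon/(eB),\qquad h=\lceil2\log_2\Psi_n\rceil.$$

Every average of the $Y_i$ has $\ell_p$ norm at most $N^{1/p}\le B$. By (2.2), $h=O(\log r)$ and $\omega_r=o(p)$. Let $v_k=E|S_\ell/\ell|_p^2$ with $\ell=2^{k+h}$. We claim that, for large $n$,

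$$v_{k+1}\le(1-\gamma_k)v_k+6\varepsilon^2\gamma_k,\qquad\gamma_k=2(1-2\varepsilon)\omega_k/p,\qquad h\le k<r-2h.\tag{2.5}$$

All estimates below are uniform in this range of $k$.

Put $g=2^k$. Let $U$ and $U'$ be the averages of $Y_i$ over $[1,\ell]$ and $[\ell+g+1,2\ell+g]$. To bound $\kappa=\max_jP(|U_j|>\lambda)$, write $Y_{ij}=\Delta_{ij}+E(Y_{ij}\mid\mathscr M^{i-g})$. The last term has $L^1$ norm at most $4\bar\alpha(g)$. Along each residue class modulo $g$ in $[1,\ell]$, the $\Delta_{ij}$ are $2^h$ martingale differences bounded by 2. Apply Azuma's bound to the moment generating function in each class, and Jensen's inequality across classes. Together with Markov's inequality this gives

$$\kappa\le2\exp(-\lambda^22^h/32)+8\bar\alpha(g)/\lambda\le Ce^{-\omega_k}.$$

Let $w=(1-\varepsilon)\omega_k$. By Lemma 2.2 with $H=1$, the event $\mathcal E=\{\Gamma_\lambda(U,U')>e^{-w}/2\}$ has probability at most $Ce^{-\varepsilon\omega_h}=o(1)$.

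Put $s=|U|_p$, $t=|U'|_p$ and $W=(s^2+t^2)/2$. We always have $|(U+U')/2|_p^2\le W\le B^2$. We now show that

$$|(U+U')/2|_p^2\le(1-\gamma_k)W\quad\text{outside }\mathcal E\cup\{W\le5\varepsilon^2\}.\tag{2.6}$$

If $\min(s,t)<\varepsilon$, then $\max(s,t)>3\varepsilon$ and $(s+t)^2/4\le8W/9$. This is enough, since $\gamma_k\to0$. If $s,t\ge\varepsilon$, the Cauchy–Schwarz inequality gives

$$\Gamma_0(U,U')\le\Gamma_\lambda(U,U')+2(N\lambda^p/\varepsilon^p)^{1/2}\le e^{-w}/2+2e^{-p/2}\le e^{-w}.$$

Then (2.3), with $q=2$ and $z=e^{-2w/p}$, bounds the left side of (2.6) by

$$3^{2/p}\,\frac{1+e^{-4w/p}}2\,W=\Big\{1-(2+o(1))\frac wp\Big\}W,$$

because $w\to\infty$ and $w/p\to0$. This proves (2.6).

Since $EW=v_k$, we obtain

$$E|(U+U')/2|_p^2\le(1-\gamma_k)v_k+\gamma_k\{5\varepsilon^2+B^2P(\mathcal E)\}.$$

The vectors $S_{2\ell}/(2\ell)$ and $(U+U')/2$ differ by at most $2^{-h}$ in each coordinate. Their squared norms therefore differ by at most $2B^22^{-h}=o(\gamma_k)$, and (2.5) follows.

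By (2.2), $\sum_{h\le k<r-2h}\omega_k\ge\Psi_n-(3h+1)\omega_r=(1-o(1))\Psi_n$. Iterating (2.5) gives

$$v_{r-2h}\le6\varepsilon^2+N^{2/p}\exp\Big(-\sum_k\gamma_k\Big)\le6\varepsilon^2+e^{-2A(\delta-2\varepsilon)}+o(1).$$

Cutting $[1,n]$ into blocks of length $2^{r-h}$ and a remainder gives $E|S_n/n|_\infty\le v_{r-2h}^{1/2}+2^{-h}$. Let $n\to\infty$, then $A\to\infty$, and then $\varepsilon\to0$. □

We turn to the example. For $0<\zeta\le1$, let $G$ be the law on $[0,1]^d$ with density $g_1(\mathbf x)=1+\zeta(x_1-\frac12)$. The next lemma constructs a sequence with uniform marginal law that occasionally imitates a sample from $G$ for a long time.

**Lemma 2.4.** *Let $\bar\alpha$ be regular and $\varepsilon>0$. Put $w(t)=(1+\varepsilon)\omega_{\lceil t\rceil+2}+C_\varepsilon$ for $t\ge-2$, where $C_\varepsilon$ is sufficiently large in terms of $\varepsilon$ and $K$. For every $\zeta\in(0,1]$ and every integer $\ell\ge1$, there is a stationary sequence $\{Z_i\}$, uniformly distributed on $[0,1]^d$, with $\rho(k)\le\bar\alpha(k)$ for all $k$ and with the following property. For $n\ge\ell$, the law $Q_n$ of $(Z_1,\dots,Z_n)$ satisfies $Q_n\ge p_nG^{\otimes n}$, where*

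$$-\log p_n=\log(2\ell)+\zeta^2\ell+2w(\log_2\ell)+\int_{\log_2\ell}^{\log_2n}w(t)\,dt.\tag{2.7}$$

**Proof.** Put $\tau=\ell^{-1}\exp\{-\zeta^2\ell-2w(\log_2\ell)\}$, and define

$$T(u)=\tau\quad(1\le u\le\ell),\qquad T(u)=\tau\exp\Big(-\int_{\log_2\ell}^{\log_2u}w(t)\,dt\Big)\quad(u>\ell).$$

Let $\nu(s)=T(s)-T(s+1)$. Attach to the finite intervals $I$ of integers independent Poisson variables $\xi_I$ with means $\nu_I=\nu(|I|)$. Let $\chi_i=1$ if $i$ belongs to some $I$ with $\xi_I>0$, and $\chi_i=0$ otherwise. Since $w\ge\log4$, we have $T(u)\le\tau(\ell/u)^2$ for $u>\ell$. Hence

$$\mu:=E\chi_0\le\sum_uT(u)\le2\ell\tau\le1/2.$$

Given $\xi$, let the $Z_i$ be independent. The density of $Z_i$ is $g_1$ if $\chi_i=1$, and
$$g_0(\mathbf x)=1-\frac{\zeta\mu}{1-\mu}\Big(x_1-\frac12\Big)$$
if $\chi_i=0$. This sequence is stationary with uniform marginal law. Also $\int(g_1-g_0)^2/g_0\le\zeta^2$.

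For $n\ge\ell$, with probability $1-e^{-T(n)}\ge T(n)/2=p_n$, some interval with $\xi_I>0$ starts at 1 and has length at least $n$. Thus $Q_n\ge p_nG^{\otimes n}$.

It remains to bound $\rho(k)$. Let $D_I$ denote the change in a function of $\xi$ when $\xi_I$ is increased by 1. For square integrable functions $A,A'$ of $\xi$, Theorem 1.1 of Last and Penrose (2011) states that

$$E(AA')=\sum_{j\ge0}\frac1{j!}\sum_{I_1,\dots,I_j}\nu_{I_1}\cdots\nu_{I_j}\,E(D_{I_1}\cdots D_{I_j}A)\,E(D_{I_1}\cdots D_{I_j}A').$$

Let $[A,A']$ be the same series with $(j+1)!$ in place of $j!$. It is a non-negative definite bilinear form, and for bounded $A,A'$,

$$[A,A]\le EA^2,\qquad\operatorname{cov}(A,A')=\sum_I\nu_I[D_IA,D_IA'].\tag{2.8}$$

Let $\phi$ and $\phi'$ be bounded functions of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$, each with mean 0 and variance 1. Put $A=E(\phi\mid\xi)$ and $A'=E(\phi'\mid\xi)$, defined by integration against the conditional product law. Then $E\phi\phi'=\operatorname{cov}(A,A')$.

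The difference $D_IA$ depends on $I$ only through $I\cap(-\infty,0]$, and it vanishes when this set is empty. Write $a_u=[D_IA,D_IA]^{1/2}$ when the set is $[1-u,0]$. Define $a'_v$ in the same way when $I\cap[k,\infty)=[k,k+v-1]$. By (2.8),

$$|E\phi\phi'|\le\sum_{u,v\ge1}\nu(u+v+k-1)\,a_ua'_v,\qquad\sum_{u\ge1}T(u)a_u^2\le\operatorname{var}A\le1.\tag{2.9}$$

Adding an interval with trace $[1-u,0]$ changes at most $u$ of the densities in the past from $g_0$ to $g_1$. By the Cauchy–Schwarz inequality, $(D_IA)^2\le(1+\zeta^2)^uE(\phi^2\mid\xi)$, so $a_u^2\le e^{\zeta^2u}$. Put $T^*(u)=e^{-\zeta^2\ell}/\ell$ for $u\le\ell$, and $T^*(u)=T(u)$ for $u>\ell$. Then

$$\sum_uT^*(u)a_u^2\le2,\qquad\text{and likewise}\qquad\sum_vT^*(v)(a'_v)^2\le2.\tag{2.10}$$

Let $s=u+v+k-1$. We may assume $s\ge\ell$, since otherwise $\nu(s)=0$. Put $x=w(\log_2s-2)$. As $w$ is non-decreasing,

$$\log\frac{T^*(u)}{T(s)}\ge x\min\{2,\log_2(s/u)\}.$$

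Indeed, the left side equals $\int_{\log_2u}^{\log_2s}w$ if $u>\ell$, and is at least $\int_{\log_2\ell-2}^{\log_2s}w$ if $u\le\ell$. The same bound holds for $v$. Since $u,v\le s$ and $uv\le s^2/4$, the two minima add up to at least 2. Therefore

$$T(s)\le e^{-x}\{T^*(u)T^*(v)\}^{1/2}.$$

Let $j=\lceil\log_2s\rceil\ge1$. From $\omega_{j+3}\le\omega_{4j}\le K^2\omega_j$ we get

$$\frac{\nu(s)}{T(s)}\le\frac{2w(\log_2s+1)}s\le\frac{2K^2x}{u+v}.$$

Choose $C_\varepsilon>0$ so that $4\pi K^2ye^{-y}\le e^{-y/(1+\varepsilon)}$ for all $y\ge C_\varepsilon$. Then $4\pi K^2xe^{-x}\le e^{-\omega_j}\le\bar\alpha(k)$, and so

$$\nu(s)\le\frac{\bar\alpha(k)}{2\pi}\cdot\frac{\{T^*(u)T^*(v)\}^{1/2}}{u+v}.$$

By Hilbert's inequality, the matrix $(1/(u+v))_{u,v\ge1}$ has norm at most $\pi$ on $\ell_2$. Now (2.9) and (2.10) give $|E\phi\phi'|\le\bar\alpha(k)$. □

**Lemma 2.5.** *Let $\{Z_i\}$ be stationary and uniformly distributed on $[0,1]^d$, with $\rho(k)\le\bar\alpha(k)$ for all $k$. Suppose that the law $Q_n$ of $(Z_1,\dots,Z_n)$ satisfies $\int(dG^{\otimes n}/dQ_n)^2dQ_n\le N$. Then $R_n\ge\zeta/64$.*

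**Proof.** We use the standard second moment argument for a mixture. Under $P_0$, let the components be $N$ independent copies of $\{Z_i\}$. Under $P_j$, replace the $j$th component by an i.i.d. sequence with law $G$, independent of the others. The Csáki–Fischer theorem states that $\rho(k)$ for independent sequences taken jointly is the supremum of their individual coefficients (see Bradley, 2005, Theorem 5.1). So all these laws belong to $\mathscr P$.

Let $\bar P=N^{-1}\sum_{j\ge1}P_j$. On $n$ observations, $d\bar P/dP_0$ is an average of $N$ independent variables, each with mean 1 and variance at most $N$ under $P_0$. The total variation distance is therefore at most $1/2$.

Let $F_0$ be the uniform distribution function, so that $\|G-F_0\|=\zeta/8$. For any estimator, the event $\mathcal E=\{\max_j\|\hat F_j-F_0\|\ge\zeta/16\}$ satisfies $P_0(\mathcal E)+\bar P(\mathcal E^c)\ge1/2$. Hence, under one of $P_0,\dots,P_N$, the loss is at least $\zeta/16$ with probability at least $1/4$. □

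**Proof of Theorem 2.1.** (a) For an integer $J$, let $Y_i$ consist of the $N(J+1)^d$ variables $I_{(X_{ij}\le\mathbf k/J)}-F_j(\mathbf k/J)$. The densities are uniformly bounded, so monotonicity gives $\max_j\|F_{n,j}-F_j\|\le|S_n/n|_\infty+C/J$.

The first partial derivatives of the $F_j$ are uniformly Lipschitz. By Taylor's formula, the Bernstein polynomial of $F_j$ is within $C/m$ of $F_j$, as in Eq. (2.16) of Babu and Chaubey (2006). Thus

$$\max_j\|\tilde F_{n,m,j}-F_j\|\le|S_n/n|_\infty+C/J+C/m.\tag{2.11}$$

Apply Lemma 2.3 with $\delta/2$ in place of $\delta$, and then let $J\to\infty$.

(b) Take $\zeta=\ell=1$ and $\varepsilon=\delta/2$ in Lemma 2.4. By (2.7) and (2.2),

$$-\log p_n\le(1+\varepsilon)\sum_{k\le r+3}\omega_k+O(r)=(1+\varepsilon+o(1))\Psi_n.$$

For large $n$ we therefore have $dG^{\otimes n}/dQ_n\le1/p_n\le N$, and Lemma 2.5 applies. □

**Corollary 1.** *(i) If $\bar\alpha(k)\asymp k^{-a}$ with $a>0$, then Theorem 2.1 holds with $a(\log n)^2/\log4$ in place of $\Psi_n$.*

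*(ii) Let $m=m_n\to\infty$. If $\log N=O(\log n)$, then $\tilde R_{n,m}\to0$ for every mixing rate, regular or not. Otherwise there is a mixing rate for which $R_n\not\to0$.*

**Proof.** In (i) the rate is regular and $\omega_k=ak\log2+O(1)$.

For (ii), observe that every mixing rate has a regular majorant. It is given by $\alpha^*(1)=\alpha^*(2)=1/4$ and $\alpha^*(k)=\max\{\bar\alpha(k),\alpha^*(\lceil\sqrt k\rceil)^2\}$ for $k\ge3$. The first assertion follows because $\Psi_n/\log n\to\infty$ for this majorant.

If $\log N/\log n$ is unbounded, choose $0=n_0<n_1<\cdots$ such that $\log N\ge2(i+1)(1+\log_2n)$ at $n=n_i$, $i\ge1$. Put $\bar\alpha(k)=e^{-i-1}$ for $n_{i-1}<k\le n_i$. Its regular majorant has $\Psi_n\le\frac12\log N$ at each $n_i$, and Theorem 2.1(b) applies. □

**Remark 2.1.** A summable mixing rate is $O(1/k)$. So the hypothesis of Theorem 2.1 of Babu and Chaubey (2006) permits $\log N\le(1-\delta)(\log n)^2/\log4$. Letting $a$ decrease to 1 shows that no constant larger than $1/\log4$ works for all summable rates.

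**Remark 2.2.** Our examples satisfy $\rho(k)\le\bar\alpha(k)$, so the threshold is the same under ρ-mixing. Absolute regularity behaves differently. Berbee's coupling along residue classes modulo $k$ (see Rio, 2017, Chapter 5) gives $E|S_n/n|_\infty\le C(k\log(2N)/n)^{1/2}+2\beta(k)$. Thus $\log N=o(n)$ suffices at any fixed rate of β-mixing.

We next consider the size of the error under polynomial mixing. Put $a_n=(n^{-1}\log n)^{1/2}$.

**Theorem 2.2.** *Let $\bar\alpha(k)\asymp k^{-a}$ with $a>1$. For all sufficiently large $n$, all $N\ge n$ and all $m\ge n^{1/2}$,*

$$c\min\{1,\ a_nN^{c/\log n}\}\le R_n\le\tilde R_{n,m}\le Ca_nN^{C/\log n}.\tag{2.12}$$

*Consequently, when $N\ge n$ and $\log N=o(n)$, we have $R_n=O((n^{-1}\log N)^{1/2})$ if and only if $\log N=O(\log n)$.*

The upper bound comes from a maximal inequality, which we shall use again in Section 3.

**Lemma 2.6.** *Let $\bar\alpha(k)=O(k^{-a})$ with $a>1$, and let $1/(a+1)<\beta\le1/2$. Suppose that $\sum_{k\in\mathbb Z}|\operatorname{cov}(Y_{0j},Y_{kj})|\le V$ for every $j$. Then, for $n\ge n_0$,*

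$$E|S_n|_\infty\le CN^{C/\log n}\{(nV\log n)^{1/2}+n^\beta\},$$

*where $C$ and $n_0$ depend only on $\bar\alpha$, $a$ and $\beta$.*

**Proof.** Let $q=a+1$, so that $\beta q>1$. Choose $z\in(0,1)$ and an integer $h\ge1$ with

$$\theta:=2^{1/q-\beta}(1+2z)+2^{1-h\beta}<1.$$

Then choose $b\in(0,\beta)$ with $2^b\theta^{(\beta-b)/(h+1)}<1$. Let $p=\eta\log n$, where $\eta>0$ is fixed below, and put

$$B=N^{1/p},\qquad M(\ell)=(E|S_\ell|_p^q)^{1/q}\le B\ell,\qquad\lambda_\ell=(\ell V\log n)^{1/2}+\ell^\beta.$$

For bounded variables and polynomial mixing, Theorem 6.2 of Rio (2017) states that

$$P(|S_{\ell j}|\ge4x)\le4\Big(1+\frac{x^2}{y\ell V}\Big)^{-y/2}+C\ell y^ax^{-a-1},\qquad x>0,\ y\ge1.$$

Take $4x=\lambda_\ell$ and $y=\log n$. For large $n$ and $n^b\le\ell\le n$, this gives $\kappa:=\max_jP(|S_{\ell j}|>\lambda_\ell)\le n^{-c}$.

Let $\ell=2^k$ lie in this range and let $g=2^{k-h}$. Form the sums of $Y_i$ over $[1,\ell]$ and $[\ell+g+1,2\ell+g]$. Obtain $U$ and $U'$ from them by setting to zero every coordinate of absolute value at most $\lambda_\ell$. By Minkowski's inequality and stationarity,

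$$M(2\ell)\le(E|U+U'|_p^q)^{1/q}+2M(g)+2B\lambda_\ell.$$

Put $\Lambda=2^qz^{-(p+q)/2}$. We apply (2.4), followed by Lemma 2.2 with $\lambda=0$ and $H(u)=|u|_p^{q/2}$. This yields

$$E|U+U'|_p^q\le\{2\cdot3^{q/p}(1+z)^q+\Lambda\kappa\}M(\ell)^q+10\Lambda\bar\alpha(g)(B\ell)^q.$$

Here $\bar\alpha(g)\ell^q\le C\ell$ and $\Lambda=O(n^{\eta\log(1/z)/2})$. Fix $\eta$ so small that $\Lambda\kappa\to0$ and $\Lambda\ell^{1-\beta q}\to0$, uniformly for $n^b\le\ell\le n$. For large $n$ it follows that

$$M(2\ell)\le2^{1/q}(1+2z)M(\ell)+2M(g)+3B\lambda_\ell.$$

Let $x_k=M(2^k)/(B\lambda_{2^k})$ and $k_0=\lceil b\log_2n\rceil$. Then $x_k\le2^k$. Since $\lambda_{2\ell}\ge2^\beta\lambda_\ell$, we also have $x_{k+1}\le\theta\max(x_k,x_{k-h})+3$ for $k_0\le k<r$. By induction,

$$x_k\le2^{k_0}\theta^{(k-k_0)/(h+1)}+3/(1-\theta),\qquad0\le k\le r.$$

By the choice of $b$, the right side is bounded for $k\ge\beta r$. The binary expansion of $n$ now gives

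$$E|S_n|_\infty\le M(n)\le\sum_{k<\beta r}B2^k+C\sum_{k\le r}B\lambda_{2^k}\le CB\lambda_n.\qquad\square$$

**Proof of Theorem 2.2.** For the upper bound, use (2.11) with $J=n$, and Lemma 2.6 with $\beta=1/2$ and $V=1+8\sum_k\bar\alpha(k)$. Replacing $N$ by $N(n+1)^d$ changes $N^{C/\log n}$ by a bounded factor.

For the lower bound, let $x=\log N/\log n\ge1$. In Lemma 2.4 take $\varepsilon=1$, $\log n\le\ell\le n$ and $\zeta=(\ell^{-1}\log n)^{1/2}$. Since $w(t)\le C\log n$ for $t\le\log_2n$, there is a constant $C_1$ such that

$$-\log p_n\le C_1\{1+\log(n/\ell)\}\log n.$$

If $x\ge C_1$, choose $\ell=\lceil\max(\log n,\ ne^{1-x/C_1})\rceil$. Then $1/p_n\le N$, and Lemma 2.5 gives

$$R_n\ge\zeta/64\ge c\min\{1,a_ne^{x/(2C_1)}\}.$$

If $x<C_1$, apply Lemma 2.5 to an i.i.d. uniform sequence with $\zeta=a_n$. The integral there equals $(1+\zeta^2/12)^n\le n\le N$, so $R_n\ge a_n/64$. As $e^x=N^{1/\log n}$, this proves (2.12).

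Finally, $(n^{-1}\log N)^{1/2}=a_nx^{1/2}$, and $e^{cx}/x^{1/2}\to\infty$ as $x\to\infty$. This gives the last assertion. □

**Remark 2.3.** Theorem 2.1 is sharp in the number of margins. For the univariate margins of a vector in $[0,1]^D$, it therefore gives the critical value of $\log D$. For the family of all bivariate margins, it places that value between $\Psi_n/2$ and $\Psi_n$. We do not determine the constant in this case, nor the best constants in (2.12).

**Remark 2.4.** Lemma 2.3 also applies to the full distribution function of a vector in $[0,1]^D$ with uniform univariate margins. A grid of mesh $1/(JD)$ has $(JD+1)^D$ points and costs an error of $1/J$. The bias of the Bernstein polynomial is at most $D/(2\sqrt m)$. For regular $\bar\alpha$, the $D$-variate estimator is thus uniformly consistent in mean when $D\log D\le(1-\delta)\Psi_n$ and $m/D^2\to\infty$. We do not know whether this condition on $D$ is sharp.

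## 3. Asymptotic properties of the estimated densities $\tilde f_{n,m}$

Define $\tilde R'_{n,m}$ and $R'_n$ in the same way as $\tilde R_{n,m}$ and $R_n$, with densities in place of distribution functions. In this section $Y_i$ consists of the $Nm^d$ centred indicators of the events $\{X_{ij}\in A_{\mathbf k}\}$.

The Lipschitz condition and the binomial variance give $\|E\tilde f_{n,m,j}-f_j\|\le Cm^{-1/2}$, as in Eq. (3.7) of Babu and Chaubey (2006). Since the polynomial weights in (1.2) add up to 1,

$$\max_j\|\tilde f_{n,m,j}-f_j\|\le m^d|S_n/n|_\infty+Cm^{-1/2}.\tag{3.1}$$

We first show that densities have the same threshold as distribution functions.

**Theorem 3.1.** *Let $\bar\alpha$ be regular and $0<\delta<1$. If $\log N\le(1-\delta)\Psi_n$, then $\tilde R'_{n,m}\to0$ provided that $m=m_n\to\infty$ sufficiently slowly. If $n$ is sufficiently large and $\log N\ge(1+\delta)\Psi_n$, then $R'_n\ge1/16$.*

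**Proof.** For each fixed $m$, Lemma 2.3 with $\delta/2$ in place of $\delta$ shows that the first term of (3.1) tends to zero in mean, uniformly over $\mathscr P$. A diagonal argument proves the first assertion. For the second, use the laws from the proof of Theorem 2.1(b). The separation $\|G-F_0\|=1/8$ in Lemma 2.5 is then replaced by $\|g_1-1\|=1/2$. □

Under polynomial mixing the degree may grow like a power of $n$, even for a superpolynomial number of margins.

**Theorem 3.2.** *Let $\bar\alpha(k)=O(k^{-a})$ with $a>1$, and let $\varepsilon>0$. For all sufficiently large $n$ and all $m,N$,*

$$\tilde R'_{n,m}\le Cm^{-1/2}+CN^{C/\log n}\big\{m^{d(a+1)/(2a)}a_n+m^dn^{\varepsilon-a/(a+1)}\big\}.\tag{3.2}$$

*Consequently, there is $c>0$ such that $\tilde R'_{n,m}\to0$ whenever $m\to\infty$, $m^d\le n^{a/(a+1)-2\varepsilon}$ and $\log N\le c(\log n)^2$.*

**Proof.** Each cell has probability at most $Cm^{-d}$. Hence

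$$\sum_{k\in\mathbb Z}|\operatorname{cov}(Y_{0j},Y_{kj})|\le Cm^{-d}+C\sum_{k\ge1}\min(m^{-d},k^{-a})\le Cm^{-d(1-1/a)}.$$

Take this bound as $V$ in Lemma 2.6, with $\beta=\min\{1/2,\ \varepsilon+1/(a+1)\}$. Then (3.1) gives (3.2). In the stated range of $m$, the expression in braces is $O(n^{-\varepsilon})$. Also $N^{C/\log n}\le n^{\varepsilon/2}$ if $c$ is small enough. □

**Remark 3.1.** For $d=2$, Theorem 3.1 of Babu and Chaubey (2006) gives almost sure consistency for one density, under geometric mixing and for $m\le n^{3/8-\varepsilon}$. Theorem 3.2 gives consistency in mean for a wider range of degrees as soon as $a>3$, and for $\exp\{c(\log n)^2\}$ densities at once. When $\bar\alpha(k)\asymp k^{-a}$, our Theorem 3.1 shows that no estimator can improve the order $(\log n)^2$. The best constant $c$, as a function of the growth of $m$, remains open.
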